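\documentclass{amsart}
\usepackage{amssymb,mathrsfs,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\tria}{{\mathcal T}}
\newcommand{\bbT}{\mathbb T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\Ss}{\mathscr S}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lis}{\mathcal L\mathrm{is}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\divv}{div}

\title[Operator preconditioning, uniformly in the degree]{Operator preconditioning with a lumped mass matrix, uniformly in the polynomial degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two elliptic operators of orders $\pm 2s$, $s\in[0,1]$, are discretized with the same continuous piecewise polynomials, on a conforming, shape regular simplicial partition of a Lipschitz polytope of any dimension or of its boundary. We construct a locally supported, generally non-nodal basis in which each stiffness matrix, scaled with the lumped mass matrix, preconditions the other. The condition numbers are bounded uniformly in the partition and in the polynomial degree. This removes the dependence on the degree from a theorem of Stevenson and van Veneti\"e.
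\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is operator preconditioning \cite{Hip06}, see also \cite{SW98}, for continuous finite or boundary elements of arbitrarily high degree.

Let $\Omega$ be a $d$-dimensional Lipschitz polytope, or a closed polyhedral Lipschitz manifold, and let $s\in[0,1]$. By $\Ss=\Ss_\tria^\ell$ we denote the continuous piecewise polynomials of degree $\ell$ on a conforming, shape regular simplicial partition $\tria$, and by $\Ss_r$ the same space with the $H^r(\Omega)$-norm. Suppose that
\[
A_\tria\colon \Ss_{-s}\to(\Ss_{-s})',\qquad B_\tria\colon \Ss_{s}\to(\Ss_{s})'
\]
are uniformly bounded and coercive. For $s=\frac12$ they could be Galerkin discretizations of the Single Layer and the stabilized Hypersingular operator. Either of them yields a uniform preconditioner for the other once a uniform isomorphism $D_\tria\colon\Ss_{-s}\to(\Ss_s)'$ is available.

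Stevenson and van Veneti\"e \cite{SvV} showed that the lumped mass matrix of the nodal basis provides such a $D_\tria$, however strongly the partitions are graded. Their bounds are for a \emph{fixed} degree, and their argument needs the nodal basis functions to have positive integrals, which excludes for instance quadratics on triangles. The dependence on $\ell$ is not cured by Gauss--Lobatto nodes, nor by the exact mass matrix (Sect.~\ref{sec:fail}).

We prove that it is cured by a change of basis. For all $d\ge1$ and $\ell\geq1$ we construct a locally supported basis $\{\phi_\nu\}$ of $\Ss$, with $\sum_\nu\phi_\nu=\1$, such that
\[
\bm D_\tria=\diag\{\langle\1,\phi_\nu\rangle_{L_2(\Omega)}\}
\]
represents an isomorphism $\Ss_{-s}\to(\Ss_s)'$ \emph{uniformly in $\tria$, $\ell$ and $s\in[0,1]$} (Theorem~\ref{thm:main} and Sect.~\ref{sec:manifold}). The basis depends neither on $s$ nor on the two operators. As in \cite{SvV}, the only restriction on the grading is that neighbouring elements have comparable sizes. The price is that the basis functions are defined by local matrix problems instead of closed formulas.

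The earlier operator preconditioners in \cite{SvVneg,SvVpos} are also analyzed for a fixed degree, as are the tools for negative order spaces in \cite{FH,DST}. Bounds that are uniform in $\ell$ are known for additive Schwarz methods with patch solves, in $H^1$ \cite{SMPZ} and for the Hypersingular operator on surfaces \cite{FMPR,KMR1}. The underlying decompositions, the bubble transform \cite{FW1}, and the interpolation results of \cite{KMR2} concern Sobolev spaces of non-negative order. For the electric field integral equation, Hofmann et al.\ \cite{HEAA} recently built a high order Calder\'on preconditioner from dual splines on a refined mesh, and observed robustness in the degree numerically. We know of no earlier proof that a diagonal pairing on a single ansatz space is stable uniformly in the degree.

Our main task is to treat positive and negative orders with the \emph{same} local basis. It is solved by a smoothing operator that preserves the degree and the continuity of piecewise polynomials, and whose adjoint is a conforming smoothing operator too.

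\subsection{Notation}
The constants hidden in $\lesssim$ and $\eqsim$ may depend on $\Omega$ (on the parametrization, for a manifold) and on the shape regularity. They never depend on $\tria$, $\ell$, or a Sobolev index. We write $\Lis(X,Y)$ for the set of isomorphisms $X\to Y$, and call a family of them \emph{uniform} when the operators and their inverses have norms $\lesssim1$. The $L_2$-scalar product, norm and adjoint are denoted by $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $^*$. A formula with $\pm$ is asserted for both signs.

\section{Construction of $D_\tria$ in the domain case}\label{sec:domain}
Let $\Omega\subset\R^d$ be a bounded Lipschitz polytope, and let $\Lambda$ be the positive self-adjoint operator in $L_2(\Omega)$ with domain $H^1(\Omega)$ and $\|\Lambda u\|=\|u\|_{H^1(\Omega)}$. For $|r|\le 1$ we use the norms $\|u\|_{H^r(\Omega)}:=\|\Lambda^ru\|$. Thus $H^s(\Omega)=[L_2(\Omega),H^1(\Omega)]_{s,2}$ and $H^{-s}(\Omega)=H^s(\Omega)'$.

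Let $\bbT$ be a family of conforming, uniformly shape regular partitions of $\Omega$ into $d$-simplices. For $d=1$, shape regularity shall mean that neighbouring elements have comparable lengths. For $\tria\in\bbT$, $\ell\ge1$ and $\cK\subseteq\tria$, we set
\begin{align*}
\Ss&:=\{u\in H^1(\Omega): u|_T\in\cP_\ell\ (T\in\tria)\},\\
\Ss(\cK)&:=\{u\in\Ss: u|_T=0\ (T\notin\cK)\}.
\end{align*}
The sets of vertices of $\tria$ and of $T\in\tria$ are $N_\tria$ and $N_T$. The hat functions $\lambda_z$ $(z\in N_\tria)$ span the lowest order space $\Ss^1\subseteq\Ss$. We put $m_z:=\langle\1,\lambda_z\rangle$, let $\omega_z$ be the interior of $\supp\lambda_z$, and $\omega_T:=\bigcup_{z\in N_T}\omega_z$. The function $\eta_T:=\sum_{z\in N_\tria\cap\overline{\omega_T}}\lambda_z$ equals one on $\omega_T$. Finally, $h|_T:=h_T:=|T|^{1/d}$.

\subsection{Operator preconditioning}
We look for
\begin{equation}\label{eq:goal}
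D_\tria\in\Lis(\Ss_{-s},(\Ss_s)')\quad\text{uniformly in }\tria\in\bbT,\ \ell\ge1,\ s\in[0,1].
\end{equation}
By composition, $D_\tria^{-1}B_\tria(D_\tria')^{-1}A_\tria$ and $(D_\tria')^{-1}A_\tria D_\tria^{-1}B_\tria$ are then uniform automorphisms of $\Ss_{-s}$ and $\Ss_s$, so that their spectral condition numbers are uniformly bounded.

We rely on the case $\ell=1$ of \cite[Cor.~2.4]{SvV}. It states that
\begin{equation}\label{eq:linear}
(D^1_\tria u)(v):=\sum_{z\in N_\tria}m_zu(z)v(z)
\end{equation}
defines a uniform family in $\Lis(\Ss^1_{-s},(\Ss^1_s)')$. The bounds are obtained there by interpolating operators that are bounded on $L_2(\Omega)$ and $H^1(\Omega)$, and so they are independent of $s$.

\subsubsection{Three choices that fail}\label{sec:fail}
For $\ell=2$, the nodal basis function of a vertex has integral $\frac{2-d}{(d+1)(d+2)}|\omega_z|$. So for $d=2$ the nodal lumped mass matrix is singular.

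Next, let $\Omega=(-1,1)$ be a single element, $s=1$, and let $L_k$ be the Legendre polynomials. On $\Ss$ we have $f:=\langle\cdot,L_\ell\rangle=\langle\cdot,L_\ell-L_{\ell+2}\rangle$, whence
\[
\|f\|_{(\Ss_{-1})'}\le\|L_\ell-L_{\ell+2}\|_{H^1(\Omega)}\eqsim\ell^{1/2}.
\]
The exact mass matrix gives $(D_\tria')^{-1}f=L_\ell$, and Gauss--Lobatto lumping gives $(D_\tria')^{-1}f=\frac{\ell}{2\ell+1}L_\ell$. Since $\|L_\ell\|_{H^1(\Omega)}\eqsim\ell$, in both cases $\|D_\tria^{-1}\|\gtrsim\ell^{1/2}$, whereas $\|D_\tria\|\gtrsim1$. This reflects the known $H^1$-instability of the $L_2$-projector onto $\cP_\ell$ \cite{CQ}.

\subsection{Localization}
We will work with the Hilbertian norms
\[
\|v\|_+^2:=\|h^{-1}v\|^2+\|\nabla v\|^2,\qquad \|u\|_-:=\sup_{0\ne v\in H^1(\Omega)}\frac{\langle u,v\rangle}{\|v\|_+}.
\]
They satisfy $\|\cdot\|_{H^1(\Omega)}\lesssim\|\cdot\|_+$ and $\|\cdot\|_-\lesssim\|\cdot\|_{H^{-1}(\Omega)}$. Using $\|u\|_-\le\|hu\|$, one finds
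\begin{equation}\label{eq:hats}
\|\lambda_z\|_\pm+\|\eta_T\|_\pm\lesssim h_T^{d/2\mp1}\qquad(z\in N_T).
\end{equation}
Let $\mathring H_z$ consist of the $v\in H^1(\omega_z)$ that vanish on the facets opposite to $z$. Their zero extensions lie in $H^1(\Omega)$. We define $\|\cdot\|_{+,z}$ by integrating over $\omega_z$ only, and $\|\cdot\|_{-,z}$ by taking the supremum over $\mathring H_z$ only. Then
\begin{equation}\label{eq:overlap}
\sum_{z}\|u\|_{\pm,z}^2\lesssim\|u\|_\pm^2,\qquad
\Big\|\sum_Tu_T\Big\|_\pm^2\lesssim\sum_T\|u_T\|_\pm^2\quad(\supp u_T\subseteq\overline{\omega_T}).
\end{equation}
For the plus sign this is the finite overlap of the patches. For the minus sign, the first estimate follows by testing with $\sum_zv_z$, where $v_z\in\mathring H_z$ is the Riesz representative of $u$. The second follows from $\langle u_T,v\rangle=\langle u_T,\eta_Tv\rangle$.

Multiplication by $\lambda_z$ raises the degree. Euler's identity for homogeneous polynomials suggests a substitute that does not. For $u\in H^1(\omega_z)$ that is piecewise in $\cP_\ell$, we set
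\[
E_zu:=\lambda_zu+\ell^{-1}\,\bm b\cdot\nabla u\ \text{ on }\omega_z,\qquad \bm b(x):=\lambda_z(x)(z-x),
\]
and $E_zu:=0$ elsewhere.

\begin{lemma}\label{lem:euler}
The function $E_zu$ lies in $\Ss$, vanishes on every element on which $u$ does, and satisfies $\|E_zu\|_\pm\lesssim\|u\|_{\pm,z}$. Moreover, $\sum_zE_zu=u$ for $u\in\Ss$.
\end{lemma}

\begin{proof}
Let $\lambda^\alpha$ with $|\alpha|=\ell$ be a monomial in the barycentric coordinates of $T\subseteq\omega_z$. From $\bm b\cdot\nabla\lambda_{z'}=\lambda_z(\delta_{zz'}-\lambda_{z'})$ we get $E_z\lambda^\alpha=\frac{\alpha_z}{\ell}\lambda^\alpha$. So the degree is preserved, and the $E_z$ sum to the identity.

We may assume $z=0$. For $|\zeta|\le\frac12$, the map $F_\zeta(x):=x+\zeta\bm b(x)=(1-\zeta\lambda_z(x))x$ is a uniformly bi-Lipschitz bijection of each $T\subseteq\omega_z$. It is continuous across elements, and it is the identity on the facets opposite to $z$. Hence $\zeta\mapsto u\circ F_\zeta$ is an $H^1(\omega_z)$-valued polynomial of degree $\le\ell$, with $\|u\circ F_\zeta\|_{+,z}\lesssim\|u\|_{+,z}$. Bernstein's inequality,
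\[
|g'(0)|\le2n\max_{|\zeta|\le1/2}|g(\zeta)|\qquad(g\in\cP_n),
\]
extends to vector-valued polynomials by duality, and gives $\|\bm b\cdot\nabla u\|_{+,z}\lesssim\ell\|u\|_{+,z}$. We conclude that $E_zu\in\mathring H_z$, with the asserted bound for the plus sign.

Now let $v\in H^1(\Omega)$. Since $\lambda_zv\in\mathring H_z$, we have $\|\lambda_zu\|_-\lesssim\|u\|_{-,z}$. The function
\[
g(\zeta):=\int_{\omega_z}\big((\det DF_\zeta)\,u\circ F_\zeta-u\big)v=\int_{\omega_z}u\,(v\circ F_\zeta^{-1}-v)
\]
is a polynomial of degree $\le\ell+d$, and $v\circ F_\zeta^{-1}-v\in\mathring H_z$. Bernstein's inequality yields
\[
\Big|\int_{\omega_z}(\bm b\cdot\nabla u+u\divv\bm b)v\Big|=|g'(0)|\lesssim\ell\|u\|_{-,z}\|v\|_{+,z}.
\]
As $\divv\bm b=1-(d+1)\lambda_z$, it remains to show that
\begin{equation}\label{eq:cut}
\Big|\int_{\omega_z}uv\Big|\lesssim\ell\|u\|_{-,z}\|v\|_{+,z}\qquad(v\in H^1(\omega_z)).
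\end{equation}
Let $k\in\cP_\ell$ satisfy $\int_{1/2}^1kq=q(1)$ for all $q\in\cP_\ell$. Its Legendre expansion shows that $\|k\|_{L_2(1/2,1)}=\sqrt2(\ell+1)$. Taking $q(\theta)=\int_{\omega_z}u(\theta x)v(x)\,dx$, we obtain $\int_{\omega_z}uv=\int_{\omega_z}u\tilde v$, where
\[
\tilde v(x):=\int_{\max(1/2,\,\varrho(x))}^1k(\theta)\theta^{-d}v(x/\theta)\,d\theta,\qquad\varrho:=1-\lambda_z.
\]
This function vanishes where $\varrho=1$. Differentiating under the integral contributes to $\nabla\tilde v$ a term of norm $\lesssim\ell\|\nabla v\|_{L_2(\omega_z)}$. The lower limit contributes $-k(\varrho)\varrho^{-d}v(x/\varrho)\nabla\varrho$ on $\{\varrho>\frac12\}$. On $T\subseteq\omega_z$, the norm of the latter is $\lesssim\ell h_T^{-1/2}\|v\|_{L_2(\partial T)}\lesssim\ell\|v\|_{+,z}$. Also $\|\tilde v\|_{L_2(\omega_z)}\lesssim\ell\|v\|_{L_2(\omega_z)}$. So $\tilde v\in\mathring H_z$ and $\|\tilde v\|_{+,z}\lesssim\ell\|v\|_{+,z}$, which proves \eqref{eq:cut}.
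\end{proof}

For a linear space $X$ on which both norms are defined, let
\[
K(t,u;X):=\inf_{g\in X}\big(\|u-g\|_-+t\|g\|_+\big)\qquad(t>0).
\]
The next theorem says that all spaces $\Ss(\cK)$ are uniformly $K$-closed, in the terminology of \cite{Pis}. Its proof is the content of Sect.~\ref{sec:smooth}.

\begin{theorem}\label{thm:K}
For all $\cK\subseteq\tria$, $u\in\Ss(\cK)$ and $t>0$,
\[
K(t,u;\Ss(\cK))\lesssim K(t,u;H^1(\Omega)).
\]
\end{theorem}

To obtain projectors from it, we use the finite case of Arveson's distance formula \cite{Arv}, see also \cite{Par}: \emph{a finite block matrix of Hilbert space operators, of which the blocks $\Theta_{jk}$ with $j\ge k$ are prescribed, has a completion of norm $\max_m\|(\Theta_{jk})_{j\ge m\ge k}\|$.} No novelty is claimed for the following consequence.

\begin{lemma}\label{lem:proj}
Let $X$ be a finite dimensional space with Hilbertian norms $\|\cdot\|_\pm$. Let $Z$ be a subspace with $K(t,a;Z)\lesssim K(t,a;X)$ for all $a\in Z$ and $t>0$. Then there is a projector $P$ on $X$ with $\ker P=Z$ and $\|Px\|_\pm\lesssim\|x\|_\pm$.
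\end{lemma}

\begin{proof}
Equip $Q:=X/Z$ with the two quotient norms, and let $L_\pm\colon Q\to X$ select the representative of minimal $\|\cdot\|_\pm$-norm. The linear map $\Theta:=L_--L_+$ takes values in $Z$, and
\begin{equation}\label{eq:theta}
K(t,\Theta q;Z)\lesssim K(t,\Theta q;X)\le\|q\|_-+t\|q\|_+.
\end{equation}
It suffices to write $\Theta=\Theta_-+\Theta_+$ with $\Theta_\pm\colon Q\to Z$ of operator norm $\|\Theta_\pm\|_\pm\lesssim1$. Indeed, we can then take for $P$ the quotient map followed by $L_--\Theta_-=L_++\Theta_+$.

Simultaneous diagonalization gives splittings $Z=\bigoplus_jZ_j$ and $Q=\bigoplus_jQ_j$, orthogonal for both scalar products, with $\|\cdot\|_+\eqsim2^j\|\cdot\|_-$ on $Z_j$ and $Q_j$. Measuring all block matrices in the minus norms, we have $\|\Theta\|_-=\|(\Theta_{jk})\|$ and $\|\Theta\|_+\eqsim\|(2^{j-k}\Theta_{jk})\|$, and likewise for any other operator $Q\to Z$. Furthermore,
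\[
K\Big(2^{-m},\sum_ja_j;Z\Big)^2\eqsim\sum_j\min(1,4^{j-m})\|a_j\|_-^2\qquad(a_j\in Z_j).
\]
So \eqref{eq:theta}, applied to $q\in\bigoplus_{k\le m}Q_k$ and to $q\in\bigoplus_{k\ge m}Q_k$, shows that
\[
\|(\Theta_{jk})_{j\ge m\ge k}\|\lesssim1,\qquad\|(2^{j-k}\Theta_{jk})_{j\le m\le k}\|\lesssim1.
\]
By Arveson's formula there are $\Theta^\flat$ and $\Theta^\sharp$, with $\|\Theta^\flat\|_-+\|\Theta^\sharp\|_+\lesssim1$, that agree with $\Theta$ for $j\ge k$ and for $j\le k$, respectively. Consider $\Theta-\Theta^\flat-\Theta^\sharp$. Its blocks with $j\ge k$ are $-\Theta^\sharp_{jk}$, of norm $\lesssim2^{k-j}$. Those with $j<k$ are $-\Theta^\flat_{jk}$, of norm $\lesssim1$. Summing over diagonals, we see that the first part is bounded for the minus norms, and the second for the plus norms. Adding these parts to $\Theta^\flat$ and $\Theta^\sharp$ gives $\Theta_-$ and $\Theta_+$.
\end{proof}

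\subsection{Constructing the basis}
We now split $\Ss$ into $\Ss^1$ and local spaces by successive restrictions and extensions. This follows the pattern of the decompositions of function spaces on manifolds by Ciesielski and Figiel \cite{CF} and by Dahmen and Schneider \cite{DS}. For every $T\in\tria$ we fix a vertex $z_T\in N_T$.

\begin{theorem}\label{thm:split}
There are spaces $Y_T\subset\Ss$ of functions with vanishing integral and with support in $\overline{\omega_T}$, such that $\Ss=\Ss^1\oplus\bigoplus_{T\in\tria}Y_T$, and such that the components $y_T\in Y_T$ of any $u\in\Ss$ satisfy
\begin{equation}\label{eq:split}
\sum_{T\in\tria}\|y_T\|_\pm^2\lesssim\|u\|_\pm^2.
\end{equation}
\end{theorem}

\begin{proof}
Colour the elements with colours $1,\dots,n$, where $n\lesssim1$, so that elements with a common vertex have different colours. Let $\cK_k$ be the set of elements of colour $\ge k$. For $T$ of colour $k$, let $\cK_T$ be the set of elements of $\cK_k$ that share a vertex with $T$. Apart from $T$, it contains only elements of colour $>k$.

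By Theorem~\ref{thm:K}, Lemma~\ref{lem:proj} applies to $X=\Ss(\cK_T)$ and $Z=\Ss(\cK_T\setminus\{T\})$. It gives a projector $P_T$ on $\Ss(\cK_T)$, uniformly bounded in both norms, such that $P_Tx=x$ on $T$, and $P_Tx=0$ when $x|_T=0$.

Let $N_T^\circ$ be the set of $z\in N_T$ for which $T$ has the lowest colour in $\omega_z$. These sets form a partition of $N_\tria$, and $\lambda_z\in\Ss(\cK_T)$ for $z\in N_T^\circ$. From a reference simplex we obtain $\theta_z\in H^1_0(T)$ with $\langle\lambda_{z'},\theta_z\rangle=\delta_{zz'}$ for $z,z'\in N_T$, and $\|\theta_z\|_\pm\lesssim h_T^{-d/2\mp1}$. The projector
\[
I_Tx:=\sum_{z\in N_T^\circ}\langle x,\theta_z\rangle\lambda_z
\]
depends on $x|_T$ only, and by \eqref{eq:hats} it is uniformly bounded in both norms. We first prove the theorem, apart from the vanishing integrals, for $Y_T^\circ:=\ran P_T\cap\ker I_T$.

Given $u^{(k)}\in\Ss(\cK_k)$, for $T$ of colour $k$ we put
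\[
x_T:=\sum_{z\in N_T}E_zu^{(k)}\in\Ss(\cK_T),\qquad l_T:=I_Tx_T,\qquad y_T:=P_T(x_T-l_T).
\]
On $T$ we have $l_T+y_T=x_T=u^{(k)}$. Consequently $y_T\in Y_T^\circ$, and
\[
u^{(k+1)}:=u^{(k)}-\sum_{T\text{ of colour }k}(l_T+y_T)\in\Ss(\cK_{k+1}).
\]
Lemma~\ref{lem:euler} and \eqref{eq:overlap} give
\[
\sum_{T\text{ of colour }k}\big(\|l_T\|_\pm^2+\|y_T\|_\pm^2\big)\lesssim\|u^{(k)}\|_\pm^2,\qquad \|u^{(k+1)}\|_\pm\lesssim\|u^{(k)}\|_\pm.
\]
Starting from $u^{(1)}=u$ we arrive at $u^{(n+1)}=0$. So $u=\sum_T(l_T+y_T)$, and \eqref{eq:split} holds.

To see that the sum is direct, let $\sum_T(l_T+y_T)=0$ for some $l_T\in\ran I_T$ and $y_T\in Y_T^\circ$, and suppose that all terms of colour $<k$ vanish. For $T$ of colour $k$ it follows that $l_T+y_T=0$ on $T$. Applying $I_T$ gives $l_T=0$, and then $y_T=P_Ty_T=0$. By induction all terms vanish.

Finally, let $Y_T$ be the image of $Y_T^\circ$ under $y\mapsto y-m_{z_T}^{-1}\langle y,\eta_T\rangle\lambda_{z_T}$. This map removes the integral, and by \eqref{eq:hats} it is uniformly bounded in both norms. It changes $y$ by an element of $\Ss^1$ only, so the direct sum and \eqref{eq:split} are retained.
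\end{proof}

Let $\Psi_T$ be a basis of $Y_T$ that is orthogonal for both scalar products, normalized by $\|\psi\|_+\|\psi\|_-=1$. We put $\Psi:=\bigcup_T\Psi_T$ and $\mu_\psi:=\|\psi\|_+$. Each $u\in\Ss$ has a unique expansion
\[
u=u_1+\sum_{\psi\in\Psi}c_\psi(u)\psi,\qquad u_1\in\Ss^1.
\]

\begin{theorem}\label{thm:riesz}
For all $r\in[-1,1]$ and $u\in\Ss$,
\[
\|u\|_{H^r(\Omega)}^2\eqsim\|u_1\|_{H^r(\Omega)}^2+\sum_{\psi\in\Psi}\mu_\psi^{2r}c_\psi(u)^2.
\]
\end{theorem}

\begin{proof}
Write $|c|_r^2:=\sum_\psi\mu_\psi^{2r}c_\psi^2$. By the triangle inequality it suffices to prove
\begin{equation}\label{eq:two}
\Big\|\sum_\psi c_\psi\psi\Big\|_{H^r(\Omega)}\lesssim|c|_r,\qquad|c(u)|_r\lesssim\|u\|_{H^r(\Omega)}.
\end{equation}
With $y_T:=\sum_{\psi\in\Psi_T}c_\psi\psi$ we have $|c|_{\pm1}^2=\sum_T\|y_T\|_\pm^2$. So for $r=1$ the first estimate follows from \eqref{eq:overlap}. For $v\in H^1(\Omega)$, let $v_T$ be its mean over $\supp\eta_T$. Since $y_T$ has vanishing integral, Poincar\'e's inequality gives
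\[
|\langle y_T,v\rangle|=|\langle y_T,\eta_T(v-v_T)\rangle|\lesssim\|y_T\|_-\|\nabla v\|_{L_2(\supp\eta_T)}.
\]
This proves the first estimate for $r=-1$, and interpolation gives it for all $r$.

For the second estimate, let $t>0$ and $g\in H^1(\Omega)$. The Scott--Zhang interpolant $g_1\in\Ss^1$ satisfies $\|g-g_1\|_+\lesssim\|g\|_{H^1(\Omega)}$ \cite{SZ}. Theorem~\ref{thm:K}, applied to $u-g_1$ with $\cK=\tria$, provides a $w\in\Ss$ with
\[
\|u-g_1-w\|_-+t\|w\|_+\lesssim\|u-g\|_-+t\|g-g_1\|_+ .
\]
Because $c(g_1)=0$, we infer from \eqref{eq:split} that
\[
|c(u)-c(w)|_{-1}+t|c(w)|_1\lesssim\|u-g\|_{H^{-1}(\Omega)}+t\|g\|_{H^1(\Omega)}.
\]
For $|r|<1$ and $\theta=\frac{1+r}2$, the spectral theorem gives
\[
\|u\|_{H^r(\Omega)}^2=\frac{2\sin\pi\theta}{\pi}\int_0^\infty t^{-2\theta}\inf_g\big(\|u-g\|_{H^{-1}(\Omega)}^2+t^2\|g\|_{H^1(\Omega)}^2\big)\frac{dt}t,
\]
and the same formula holds for the norms $|\cdot|_r$. The second estimate in \eqref{eq:two} follows with a constant independent of $r$, and by continuity also for $r=\pm1$.
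\end{proof}

We are ready for the main result.

\begin{theorem}\label{thm:main}
Let $\bbT$ be a family of conforming, uniformly shape regular simplicial partitions of a bounded Lipschitz polytope $\Omega\subset\R^d$. For every $\tria\in\bbT$ and $\ell\ge1$, the space $\Ss$ has a basis $\Phi_\tria=\{\phi_\nu\}$ with the following properties.
\begin{enumerate}
\item Each $\phi_\nu$ is supported in two layers of elements around a vertex.
\item It holds that $\sum_\nu\phi_\nu=\1$ and $\langle\1,\phi_\nu\rangle>0$.
\item The operator defined by $(D_\tria\phi_\nu)(\phi_{\nu'}):=\delta_{\nu\nu'}\langle\1,\phi_\nu\rangle$ is in $\Lis(\Ss_{-s},(\Ss_s)')$, uniformly in $\tria\in\bbT$, $\ell\ge1$ and $s\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define
\[
(D_\tria u)(v):=(D^1_\tria u_1)(v_1)+\sum_{\psi\in\Psi}c_\psi(u)c_\psi(v).
\]
The norms $|\cdot|_{-s}$ and $|\cdot|_s$ are dual to each other. Hence Theorem~\ref{thm:riesz} and the result quoted at \eqref{eq:linear} show that this $D_\tria$ satisfies \eqref{eq:goal}. It remains to exhibit it as a lumped mass matrix.

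For $z\in N_\tria$, let $\xi_{z,1}:=m_z^{-1/2}\lambda_z$, and let $\xi_{z,2},\dots,\xi_{z,n_z}$ enumerate $\bigcup_{\{T:\,z_T=z\}}\Psi_T$. Together, all these functions form a $D_\tria$-orthonormal basis of $\Ss$. Take an orthogonal $n_z\times n_z$ matrix $(o_{ij})$ with $o_{i1}=n_z^{-1/2}$ for all $i$, and set
\[
\phi_{z,i}:=\sqrt{m_z/n_z}\,\sum_{j=1}^{n_z}o_{ij}\xi_{z,j}.
\]
These functions form a $D_\tria$-orthogonal basis, and they satisfy (1). The columns of $(o_{ij})$ other than the first sum to zero, so $\sum_i\phi_{z,i}=\lambda_z$. The $\psi\in\Psi$ have vanishing integrals, so $\langle\1,\phi_{z,i}\rangle=m_z/n_z=(D_\tria\phi_{z,i})(\phi_{z,i})$. This proves (2) and (3).
\end{proof}

\subsubsection{Implementation}
Let $\bm A_\tria$ and $\bm B_\tria$ be the stiffness matrices for the basis $\Phi_\tria$. By (2), the matrix $\bm D_\tria=\diag\{\langle\1,\phi_\nu\rangle\}$ contains the row sums of the mass matrix.

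\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $s\in[0,1]$, and let $A_\tria$ and $B_\tria$ be bounded and coercive on $\Ss_{-s}$ and $\Ss_s$, uniformly in $\tria$ and $\ell$. Then the spectral condition numbers of
\[
\bm D_\tria^{-1}\bm B_\tria\bm D_\tria^{-1}\bm A_\tria\quad\text{and}\quad\bm D_\tria^{-1}\bm A_\tria\bm D_\tria^{-1}\bm B_\tria
\]
are bounded uniformly in $\tria$ and $\ell$.
\end{corollary}

For $\ell=1$ the basis is the nodal one, and we recover the preconditioner of \cite{SvV}. For $\ell>1$, each $\Psi_T$ is found by eigenvalue problems and matrix completions in spaces of dimension $\mathcal O(\ell^d)$. Once the colouring is fixed, these local problems are mutually independent. The two scalar products in them may be replaced by uniformly equivalent ones. In particular, for $\|\cdot\|_-$ it is enough to use test functions supported in $\supp\eta_T$. We do not estimate the cost of this set-up as a function of $\ell$.

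\section{Construction of the smoothing operators}\label{sec:smooth}
In this section we prove Theorem~\ref{thm:K}. A function on a vertex patch will be viewed as a vector-valued function on one simplex. Continuity across the facets then becomes a set of boundary conditions, which we first study on an orthant.

\subsection{Smoothing on the orthant}
Let $O:=(0,\infty)^d$. For $x\in O$ we write $|x|:=\sum_ix_i$ and $\delta(x):=\min_ix_i$, and we set $\Delta:=\{x\in O:|x|<1\}$. Let $W$ be a Euclidean space with subspaces $W_0,V_1,\dots,V_d$. Functions take values in $W$, and for now constants may depend on these spaces. We define
\[
H^1_V:=\{u\in H^1(O): u\in V_i\text{ on }\{x_i=0\}\ (1\le i\le d)\}.
\]
Let $\cP$ be the space of $W_0$-valued polynomials of degree $\le\ell$, and let $\cP_V$ be the subspace of those that satisfy the boundary conditions of $H^1_V$.

We say that an operator $G$ \emph{smooths in} a closed subspace $\mathcal H\subseteq H^1(O)$ if it maps $L_2(O)$ into $\mathcal H$, and
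\[
\|Gu\|_{H^1(O)}\lesssim\|u\|\quad(u\in L_2(O)),\qquad\|u-Gu\|_{H^1(O)}\lesssim\|\nabla u\|\quad(u\in\mathcal H).
\]

\begin{theorem}\label{thm:G}
There is a linear operator $G$, independent of $\ell$, such that
\begin{enumerate}
\item both $G$ and $G^*$ smooth in $H^1_V$;
\item $(Gu)(x)$ depends only on the values of $u$ on $\{x':|x'|\le|x|+d\}$, so that $G$ can be applied to polynomials;
\item $G\cP_V\subseteq\cP_V$.
\end{enumerate}
\end{theorem}

We will build one operator that respects the boundary conditions and one whose adjoint does, and then glue the two.

For $J\subseteq\{1,\dots,d\}$, let $V_J:=\bigcap_{i\in J}V_i$, with $V_\emptyset:=W$. Choose a projector $\Pi_J$ onto $V_J$ whose kernel contains a complement of $V_J\cap W_0$ in $W_0$. Then $\Pi_JW_0\subseteq W_0$. In the same way, choose a projector $\tilde\Pi_J$ onto $V_J$ that leaves $W_0^\perp$ invariant, so that $\tilde\Pi_J^*W_0\subseteq W_0$. Since $V_J^\perp=\sum_{i\in J}V_i^\perp$, any linear map $\Xi$ on $W$ satisfies
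\begin{equation}\label{eq:alg}
\Xi V_J=0\quad\Longrightarrow\quad\Xi=\sum_{i\in J}\Xi^{(i)}\ \text{ for some }\Xi^{(i)}\text{ with }\Xi^{(i)}V_i=0.
\end{equation}
For $u\in H^1_V$, the function $\Xi^{(i)}u$ vanishes on $\{x_i=0\}$, and Hardy's inequality gives $\|\Xi^{(i)}u/x_i\|\lesssim\|\nabla u\|$.

Fix a scalar $\rho\in C_c^\infty(\Delta)$ with $\int\rho=1$ and
\begin{equation}\label{eq:moments}
\int_0^\infty\sigma^{j}\rho(\sigma y)\,d\sigma=0\qquad(y\in O,\ j=-1,\dots,d-2).
\end{equation}
One can take $\rho(y)=\rho_1(|y|)\rho_2(y/|y|)$, with $\rho_1\in C_c^\infty(0,1)$ orthogonal to $\sigma^{-1},\dots,\sigma^{d-2}$ but not to $\sigma^{d-1}$. For $L\subseteq\{1,\dots,d\}$, let $x^L$ be $x$ with the coordinates in $L$ set to zero. For $e\in\{0,1\}$ we define
\[
(M_L^eu)(x):=\int\rho(y)\,u\big(x^L+\tau^e_L(x)y\big)\,dy,\qquad\tau_L^e(x):=e+\sum_{i\in L}x_i.
\]
These operators map $\cP$ into itself, they involve only points with $|x'|\le|x|+e$, and
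\begin{equation}\label{eq:cancel}
\tau_L^e=\tau_{L\cup\{i\}}^e\quad\text{and}\quad M_L^eu=M^e_{L\cup\{i\}}u\quad\text{on }\{x_i=0\}.
\end{equation}
For $L\ne\emptyset$ and $\tau=\tau_L^e(x)$, the kernel of $M_L^e$ is $k(x,x')=\tau^{-d}\rho((x'-x^L)/\tau)$. On its support,
\begin{equation}\label{eq:kernel}
\begin{gathered}
|k|+\tau|\nabla_xk|+\tau|\nabla_{x'}k|\lesssim\tau^{-d},\\
\operatorname{dist}(x,x')\lesssim\tau\eqsim\delta(x'),\qquad x_i'\le\tau\quad(i\in L).
\end{gathered}
\end{equation}
We will therefore obtain pointwise bounds in terms of the Hardy--Littlewood maximal operator $\cM$ (applied to zero extensions), which is bounded on $L_2$.

The first operator uses the rational blending of averages from the polynomial extension operators of Mu\~noz-Sola \cite{MS} and of Falk and Winther \cite{FW1,FW2}.

\begin{lemma}\label{lem:plus}
The operator
\[
G_+u:=\sum_J\Pi_J\sum_{L\supseteq J}(-1)^{\#(L\setminus J)}\frac{M_L^1u}{\tau_L^1}
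\]
smooths in $H^1_V$, its adjoint smooths in $H^1_0(O)$, and $G_+\cP_V\subseteq\cP_V$.
\end{lemma}

\begin{proof}
On $\{x_i=0\}$, the inner sum vanishes for $i\notin J$ by \eqref{eq:cancel}, and the remaining terms lie in $V_i$. So $G_+u$ satisfies the boundary conditions. Interchanging the sums, we find
\[
G_+=M^1_\emptyset+\sum_{L\ne\emptyset}C_L,\qquad C_Lu:=\frac{M_L^1\Xi_Lu}{\tau_L^1},\qquad\Xi_L:=\sum_{J\subseteq L}(-1)^{\#(L\setminus J)}\Pi_J,
\]
where $\Xi_LV_L=0$ for $L\neq\emptyset$. If $u\in\cP_V$, then $u(x^L)\in V_L$, so the polynomial $(x^L,\tau)\mapsto\Xi_Lu(x^L+\tau y)$ is divisible by $\tau$. Hence $C_Lu\in\cP$, and $G_+u\in\cP_V$.

The mollifier $M^1_\emptyset$ smooths in $H^1(O)$. Its adjoint is the convolution of the zero extension with $\rho$, which smooths in $H^1_0(O)$. Let $L\ne\emptyset$. From \eqref{eq:kernel}, $\tau_L^1\ge1$ and \eqref{eq:alg}, we get
\[
|C_Lu|+|\nabla C_Lu|\lesssim\min\Big(\cM u,\ \sum_{i\in L}\cM\big(\Xi_L^{(i)}u/x_i\big)\Big).
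\]
So $\|C_Lu\|_{H^1(O)}\lesssim\|u\|$, and $\|C_Lu\|_{H^1(O)}\lesssim\|\nabla u\|$ for $u\in H^1_V$. Likewise, $C_L^*v$ vanishes near $\partial O$, and
\[
|C_L^*v|+|\nabla C_L^*v|\lesssim\cM(v/\tau_L^1).
\]
Since $\tau_L^1\ge\max(1,x_i)$ for $i\in L$, this gives $\|C_L^*v\|_{H^1(O)}\lesssim\|v\|$ and, by Hardy's inequality, $\|C_L^*v\|_{H^1(O)}\lesssim\|\nabla v\|$ for $v\in H^1_0(O)$.
\end{proof}

The second operator is made of univariate ones. Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=1$, and let $\beta(y):=y\varphi(y)$. On $(0,\infty)$ we set $(Hu)(x):=\int_0^1u(\sigma x)\,d\sigma$ and
\[
(au)(x):=\int\varphi(y)u(x+y)\,dy,\qquad(bu)(x):=\int\beta'(y)(Hu)(x+y)\,dy.
\]
We write $a_i$ and $b_i$ for these operators acting on the variable $x_i$.

\begin{lemma}\label{lem:minus}
The operator
\[
G_-:=\sum_J\tilde\Pi_J^*\prod_{i\in J}b_i\prod_{j\notin J}a_j
\]
smooths in $H^1(O)$, its adjoint smooths in $H^1_V$, and $G_-\cP\subseteq\cP$.
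\end{lemma}

\begin{proof}
Neither $a$ nor $b$ raises the degree of a polynomial, which gives the last claim.

We begin with estimates on $(0,\infty)$. The Hardy operator $H$ is bounded on $L_2$, and $\|(Hu)'\|\le\|u'\|$. Its adjoint is $(H^*g)(x)=\int_x^\infty g(\xi)\,d\xi/\xi$. So $\|H^*g\|_{H^1}\lesssim\|g\|$ when $g$ vanishes to the left of $\supp\varphi$. With convolutions of zero extensions, we have $a^*v=\varphi*v$ and $b^*v=H^*(\beta'*v)$. It follows that $a$, $b$, $a^*$ and $b^*$ are bounded from $L_2$ to $H^1$, and that $(a^*v)(0)=0$. Moreover, $a$ smooths in $H^1$, and integration by parts gives, for $u,v\in H^1$,
\begin{equation}\label{eq:b}
\|bu\|_{H^1}\lesssim\|u'\|,\qquad(b^*v)(x)=H^*(\beta*v')(x)+v(0)\int_x^\infty\varphi.
\end{equation}
In particular,
\begin{equation}\label{eq:bstar}
\|b^*v\|_{H^1}\lesssim\|v'\|\quad\text{when }v(0)=0.
\end{equation}
If $\bar v$ is the extension of $v$ to $\R$ by the constant $v(0)$, then \eqref{eq:b} also shows that $(a+b)^*v=\varphi*\bar v+H^*(\beta*v')$. Thus $(a+b)^*$ smooths in $H^1$.

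Now let $p_j$ act on the variable $x_j$, boundedly from $L_2$ to $H^1$. Operators in different variables commute. So $p:=p_1\cdots p_d$ is bounded from $L_2(O)$ to $H^1(O)$, and for each $i$,
\begin{equation}\label{eq:tensor}
\|pu\|_{H^1(O)}\lesssim\|p_iu\|+\|\partial_ip_iu\|.
\end{equation}
If all $p_j$ smooth in $H^1$, then $p$ smooths in $H^1(O)$. This follows by telescoping $\Id-p$ and from $\|\partial_jpu\|\lesssim\|\partial_jp_ju\|\lesssim\|\partial_ju\|$.

So the term of $G_-$ with $J=\emptyset$ smooths in $H^1(O)$. By \eqref{eq:b} and \eqref{eq:tensor}, the other terms of $G_-u$ have $H^1(O)$-norms $\lesssim\min(\|u\|,\|\nabla u\|)$. This proves the first claim.

On $\{x_i=0\}$, the terms of $G_-^*v$ with $i\notin J$ vanish, and the others lie in $V_i$. Hence $G_-^*$ is bounded from $L_2(O)$ to $H^1_V$. Finally,
\[
G_-^*=\prod_{i=1}^d(a_i+b_i)^*-\sum_{J\ne\emptyset}\prod_{i\in J}b_i^*\prod_{j\notin J}a_j^*\,(\Id-\tilde\Pi_J).
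\]
The first product smooths in $H^1(O)$. In the other terms we split $\Id-\tilde\Pi_J$ by \eqref{eq:alg}. For $v\in H^1_V$, \eqref{eq:bstar} and \eqref{eq:tensor} then bound their $H^1(O)$-norms by a multiple of $\|\nabla v\|$.
\end{proof}

The gluing is done by an operator that removes boundary values, while its adjoint retains them.

\begin{lemma}\label{lem:glue}
The operator $R:=\sum_L(-1)^{\#L}M_L^0$ is bounded on $L_2(O)$, and it maps $\cP$ to polynomials in $\cP$ that vanish on $\partial O$. Both $R$ and $\Id-R^*$ map $H^1(O)$ into $H^1_0(O)$, with
\[
\|\nabla Ru\|+\|\nabla(\Id-R^*)u\|\lesssim\|\nabla u\|.
\]
\end{lemma}

\begin{proof}
We have $M_\emptyset^0=\Id$. For $L\ne\emptyset$, \eqref{eq:kernel} and the chain rule give $|M_L^0u|\lesssim\cM u$ and $|\nabla M_L^0u|\lesssim\cM\nabla u$. If $u$ is smooth up to the boundary, then $Ru=0$ on $\partial O$ by \eqref{eq:cancel}. The claims about $R$ follow by density.

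It remains to consider $(M_L^0)^*$ for $n:=\#L\ge1$. Fix $x'\in O$ and $x^L$. The integral of $k(x,x')$ over the variables $(x_i)_{i\in L}$ is
\[
\frac1{(n-1)!}\int_0^\infty\tau^{n-1-d}\rho\Big(\frac{x'-x^L}\tau\Big)\,d\tau=0,
\]
by the substitution $\sigma=1/\tau$ and \eqref{eq:moments}. So $\int_Ok(x,x')\,dx=0$, and therefore also $\int_O\nabla_{x'}k(x,x')\,dx=0$. In evaluating $(M_L^0)^*v$ and its gradient at $x'$, we may thus subtract from $v$ its mean over the intersection of $O$ with a ball around $x'$, of radius $\eqsim\delta(x')$, that contains $\supp k(\cdot,x')$. Poincar\'e's inequality in $L_1$ on this convex set and \eqref{eq:kernel} yield
\[
\delta^{-1}|(M_L^0)^*v|+|\nabla(M_L^0)^*v|\lesssim\cM\nabla v.
\]
A function $w\in H^1(O)$ with $w/\delta\in L_2(O)$ lies in $H^1_0(O)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
Set $G:=G_++R(G_--G_+)$. Property (2) is clear from the definitions. The three lemmas show (3), and that $G$ is bounded from $L_2(O)$ to $H^1_V$. For $u\in H^1_V$, the identity
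\[
u-Gu=(\Id-R)(u-G_+u)+R(u-G_-u)
\]
gives $\|u-Gu\|_{H^1(O)}\lesssim\|\nabla u\|$. The adjoint
\[
G^*=G_-^*+(G_+^*-G_-^*)(\Id-R^*)
\]
is bounded from $L_2(O)$ to $H^1_V$ as well. For $v\in H^1_V$ we have $w:=(\Id-R^*)v\in H^1_0(O)\subseteq H^1_V$, so that $\|(G_+^*-G_-^*)w\|_{H^1(O)}\lesssim\|\nabla w\|\lesssim\|\nabla v\|$. Since $G_-^*$ smooths in $H^1_V$, so does $G^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:K}}
We pass from the orthant to the simplex, then to a vertex patch, and then to $\Omega$.

\subsubsection*{The simplex}
Let $X_1$ consist of the $u\in H^1(\Delta)$ with $u\in V_i$ on $\{x_i=0\}$ for all $i$, and let $\mathring X_1$ consist of those that moreover vanish on $\{|x|=1\}$. Put $X_0:=L_2(\Delta)$ and $X_{-1}:=(\mathring X_1)'$. We claim that for $u\in\cP_V$, $g\in X_1$ and $t>0$ there is a $w\in\cP_V$ with
\begin{equation}\label{eq:Ksimplex}
\|u-w\|_{X_{-1}}+t\|w\|_{X_1}\lesssim\|u-g\|_{X_{-1}}+t\|g\|_{X_1}.
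\end{equation}
For $t\ge1$ we take $w=0$. Otherwise, let $\varepsilon:=\sqrt t$ and define
\[
G_\varepsilon v:=\big(G[v(\varepsilon\,\cdot)]\big)(\cdot/\varepsilon),\qquad Sv:=v\big(\cdot/(1+d\varepsilon)\big),\qquad Fv:=(G_\varepsilon Sv)|_\Delta.
\]
By Theorem~\ref{thm:G}, $Fv$ depends on $v|_\Delta$ only. So $F$ is an operator on $X_0$, and it maps $\cP_V$ into itself.

A function $v\in X_1$ has a bounded extension to $H^1_V$ with support in $2\overline\Delta$, by reflection along the rays from the origin and a cut-off. Functions in $H^1(O)$ with this support satisfy $\|v-Sv\|+\|v-S^*v\|\lesssim\varepsilon\|v\|_{H^1(O)}$. Together with the scaled smoothing estimates, this gives
\begin{equation}\label{eq:F}
\begin{aligned}
\|Fv\|_{X_0}+\varepsilon\|Fv\|_{X_1}&\lesssim\|v\|_{X_0}&&(v\in X_0),\\
\|v-Fv\|_{X_0}+\varepsilon\|Fv\|_{X_1}&\lesssim\varepsilon\|v\|_{X_1}&&(v\in X_1).
\end{aligned}
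\end{equation}
With $v$ extended by zero, $F^*v=S^*G_\varepsilon^*v$ lies in $H^1_V$ and is supported in $\overline\Delta$. So $F^*$ maps $X_0$ into $\mathring X_1$, and the same argument shows \eqref{eq:F} for $F^*$ and $\mathring X_1$. By duality we conclude that $F$ is uniformly bounded on $X_{-1}$, $X_0$ and $X_1$, and that
\[
\|F\|_{X_{j-1}\to X_j}\lesssim\varepsilon^{-1},\qquad\|\Id-F\|_{X_j\to X_{j-1}}\lesssim\varepsilon\qquad(j=0,1).
\]
Now let $\tilde F:=F^2(3\,\Id-2F)$, so that $\Id-\tilde F=(\Id-F)^2(\Id+2F)$. This operator is uniformly bounded on $X_{\pm1}$, and
\[
\|\tilde F\|_{X_{-1}\to X_1}\lesssim t^{-1},\qquad\|\Id-\tilde F\|_{X_1\to X_{-1}}\lesssim t.
\]
Writing $u=(u-g)+g$, we see that $w:=\tilde Fu$ satisfies \eqref{eq:Ksimplex}.

\subsubsection*{A vertex patch}
Fix $z\in N_\tria$. To avoid a consistent numbering of the vertices of $\omega_z$, we use all numberings at once, as in the unfoldings of \cite{IJ}. Let $\mathcal C$ be the set of all affine bijections $\chi$ from $\Delta$ onto some element $T_\chi\subseteq\omega_z$ with $\chi(0)=z$. We take $W:=\R^{\mathcal C}$ with scalar product $\sum_\chi\frac{|T_\chi|}{|\omega_z|}p_\chi q_\chi$, and
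\begin{align*}
V_i&:=\{p: p_\chi=p_{\chi'}\text{ whenever }\chi=\chi'\text{ on }\{x_i=0\}\},\\
W_0&:=\{p: p_\chi=0\text{ whenever }T_\chi\notin\cK\}.
\end{align*}
By shape regularity only finitely many configurations of subspaces occur, and the weights are $\eqsim1$. Since $W_0^\perp$ does not depend on the weights, the projectors and the splittings \eqref{eq:alg} can be chosen independently of them. So the constant in \eqref{eq:Ksimplex} is uniform in $\tria$, $z$ and $\cK$.

For a scalar function $v$ on $\omega_z$ and a $W$-valued function $w$ on $\Delta$, set
\[
Uv:=(v\circ\chi)_{\chi\in\mathcal C},\qquad(U^\dagger w)|_T:=\frac1{d!}\sum_{\{\chi:\,T_\chi=T\}}w_\chi\circ\chi^{-1}.
\]
Then $U^\dagger U=\Id$ and $\langle U^\dagger w,v\rangle_{L_2(\omega_z)}=|\omega_z|\langle w,Uv\rangle_{L_2(\Delta)}$. Clearly $U$ maps $H^1(\omega_z)$, $\mathring H_z$ and $\Ss(\cK)$ into $X_1$, $\mathring X_1$ and $\cP_V$, respectively. If $T,T'\subseteq\omega_z$ share a facet, then each chart onto $T$ agrees on the preimage of that facet with exactly one chart onto $T'$. Therefore $U^\dagger$ maps $X_1$ into $H^1(\omega_z)$, and $\mathring X_1$ into $\mathring H_z$. With $\gamma_\pm:=(\operatorname{diam}\omega_z)^{d/2\mp1}$, scaling for the plus sign and then duality for the minus sign give
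\[
\gamma_\pm\|Uv\|_{X_{\pm1}}\lesssim\|v\|_{\pm,z},\qquad\|U^\dagger w\|_{\pm,z}\lesssim\gamma_\pm\|w\|_{X_{\pm1}}.
\]

Let $u\in\Ss(\cK)$, $g\in H^1(\Omega)$ and $t>0$. Apply \eqref{eq:Ksimplex} to $Uu$, $Ug$ and $t\gamma_+/\gamma_-$, and put $w_z:=U^\dagger w$. This function lies in $H^1(\omega_z)$, is piecewise in $\cP_\ell$, vanishes on the elements outside $\cK$, and satisfies
\[
\|u-w_z\|_{-,z}+t\|w_z\|_{+,z}\lesssim\|u-g\|_{-,z}+t\|g\|_{+,z}.
\]

\subsubsection*{The domain}
By Lemma~\ref{lem:euler}, $w:=\sum_zE_zw_z$ lies in $\Ss(\cK)$, and $u-w=\sum_zE_z(u-w_z)$. The same lemma and \eqref{eq:overlap} give
\[
\|u-w\|_-^2+t^2\|w\|_+^2\lesssim\sum_z\big(\|u-g\|_{-,z}^2+t^2\|g\|_{+,z}^2\big)\lesssim\|u-g\|_-^2+t^2\|g\|_+^2.
\]
Taking the infimum over $g$ completes the proof.\qed

\section{Manifold case}\label{sec:manifold}
Let $\Gamma$ be a compact $d$-dimensional Lipschitz manifold without boundary. We assume that it is made of finitely many patches $\chi_i(\Omega_i)$, with polytopes $\Omega_i\subset\R^d$ and smooth regular parametrizations $\chi_i$. We consider conforming partitions of $\Gamma$ that are images of uniformly shape regular simplicial partitions of the $\Omega_i$, and whose barycentric coordinates match on common faces. The space $\Ss\subset H^1(\Gamma)$ is defined by pull-back.

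Let $m$ be a measure on $\Gamma$ that on each patch is a positive constant times the image of the Lebesgue measure, and write the surface measure as $\kappa\,dm$. We assume that
\begin{equation}\label{eq:kappa}
\text{these constants can be chosen such that $\kappa$ is Lipschitz on $\Gamma$.}
\end{equation}
For a polyhedral manifold with affine $\chi_i$ this holds with $\kappa=1$. It also holds for the unit sphere parametrized by radial projection from a convex polytope around its centre, because on each facet the Jacobian is then a constant times $\|x\|_2^{-d-1}$.

\begin{theorem}
In this setting, and assuming \eqref{eq:kappa}, Theorem~\ref{thm:main} holds on $\Gamma$, with $\langle\1,\phi_\nu\rangle$ read as $\int_\Gamma\phi_\nu\,dm$.
\end{theorem}

\begin{proof}
Multiplication by $\kappa^{\pm1}$ is bounded on $L_2(\Gamma)$ and $H^1(\Gamma)$, and so on $H^s(\Gamma)$. Replacing the surface measure by $m$ therefore changes the $H^{\pm s}(\Gamma)$-norms into uniformly equivalent ones.

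For the measure $m$, the domain proofs apply, including that of \cite{SvV} for \eqref{eq:linear}. Indeed, all maps on a patch $\omega_z$ were defined element by element, and can be expressed in barycentric coordinates. In these coordinates $m$ has a constant density on each element, so the changes of variables in Lemma~\ref{lem:euler} remain valid, and so does the duality of $U$ and $U^\dagger$ with weights $m(T_\chi)/m(\omega_z)$. The Poincar\'e and Scott--Zhang estimates require that the elements around a vertex are connected through facets, which holds on a manifold.
\end{proof}

Condition \eqref{eq:kappa} is not needed for the fixed degree result of \cite{SvV}. Without it, we make no claim about uniformity in $\ell$.

\section{Conclusion}
For operators of orders $\pm2s$, $s\in[0,1]$, discretized with the same continuous piecewise polynomials, a lumped mass matrix gives operator preconditioners that are uniform in the polynomial degree as well as in the partition, provided that the basis is chosen suitably. We showed this in every dimension, for conforming, shape regular simplicial partitions of Lipschitz polytopes and of closed manifolds that satisfy \eqref{eq:kappa}. For $s=1$, the exact mass matrix does not have this property, even on a single interval.

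The basis is locally supported, and it is the same for all $s$. We assumed one degree on the whole partition and no essential boundary conditions. We have not performed numerical experiments, so the size of the constants in practice remains to be determined.

\end{document}
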